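\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Thm}{Theorem}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{Lem}[Thm]{Lemma}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A short proof of the roundoff error bounds for the double exponential
formula-based method for the matrix sign function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Miyashita, Kudo and Yamamoto bounded the two main roundoff errors of the double
exponential formula-based method for the matrix sign function, for a
diagonalizable real matrix with no eigenvalue on the imaginary axis. We give a
shorter proof of both bounds, with constants that are no larger, under the same
rounding model and the same smallness assumption on the backward errors. One
change of variable treats both errors. We need no splitting of the integration
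interval, no partial fractions, and no results on elliptic integrals or
hypergeometric functions. Where the original argument replaces a quadrature sum
by an integral, we keep a factor that tends to one as the step size tends to
zero.
\end{abstract}

\section{Introduction}
Let $A\in\mathbb{R}^{n\times n}$ be diagonalizable, say $A=X\Lambda X^{-1}$ with
$X\in\mathbb{C}^{n\times n}$ and $\Lambda={\rm diag}(\lambda_1,\ldots,\lambda_n)$,
and suppose that no $\lambda_j$ lies on the imaginary axis. Replacing each
$\lambda_j$ by the sign of its real part gives the \emph{matrix sign function}
$\sign(A)$, which satisfies \cite[Chapter 5]{Higham08}
\begin{equation}
\sign(A)=\frac{2}{\pi}\int_0^\infty (t^2I+A^2)^{-1}A\,dt.
\label{eq:sign}
\end{equation}
Throughout, we write
\[
\kappa=\|X\|_2\|X^{-1}\|_2,\qquad \ell=\|\Lambda\|_F,\qquad
r_j=|\lambda_j|,\qquad \mu_j=|{\rm Re}(\lambda_j)|>0,
\]
and $\gamma_m=m{\bf u}/(1-m{\bf u})$, where ${\bf u}$ is the unit roundoff.

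Nakaya and Tanaka \cite{Nakaya21} evaluated \eqref{eq:sign} by the double
exponential (DE) formula \cite{Takahasi74} and studied the discretization and
truncation errors. Miyashita, Kudo and Yamamoto \cite{MKY} then studied the
roundoff error. They divided it into a part $E_1$ from the evaluation of the
integrand and a part $E_2$ from the summation. In the rounding model recalled in
Section~\ref{sec:sources}, and assuming that the backward errors of the linear
systems are small in the sense of \eqref{eq:small} below, they obtained
\begin{align}
\|E_1\|_F&\le c\left(\frac{4\sqrt2}{\pi}+\ell^3\sum_{j=1}^n\frac{1}{r_j^2\mu_j}\right),
\qquad c\equiv\gamma_n\kappa^4+3n^2\gamma_{3n}\hat\rho_n\kappa^3,
\label{eq:old1}\\
\|E_2\|_F&\le\gamma_M\kappa\left(n+\frac{2}{\pi}\sum_{j=1}^n\log\frac{r_j}{\mu_j}\right).
\label{eq:old2}
\end{align}
Here $M+1$ is the number of sample points and $\hat\rho_n$ is the growth factor
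of Gaussian elimination. These are Eqs.~(35) and (41) in the arXiv version of
\cite{MKY}. Their derivation discards terms of order ${\bf u}^2$ and replaces
quadrature sums by integrals, so they are statements about small step sizes.

The proof in \cite{MKY} is the only one known to us. For \eqref{eq:old1}, it
splits the integration interval, estimates the integrand separately on each
piece, and integrates a partial fraction expansion. For \eqref{eq:old2}, it
transforms an integral into Legendre's $K(k)$ and invokes an inequality of
Andr\'as and Baricz \cite{Andras10} for hypergeometric functions.

In this paper, we bound the integrand of $E_1$ by one expression that is valid
for every $t$. Both errors are then controlled by integrals involving
$|t^2+\lambda_j^2|$, and the substitution $t=r_je^s$ disposes of both in a few
lines. Under the assumptions just listed, Theorem~\ref{thm:main} gives
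\eqref{eq:old1} without the term $4\sqrt2/\pi$, and \eqref{eq:old2}, each
multiplied by a factor that tends to $1$ with the step size tending to $0$. This
factor accounts for the passage from sums to integrals. No terms of order
${\bf u}^2$ are discarded.

The error decomposition and the backward error analysis follow \cite{MKY} and
\cite{Higham02}. The substitution is the classical Cauchy--Schl\"omilch
transformation \cite{Amdeberhan10}, and the two scalar formulas that it yields
are known; see the end of the Appendix. Our contribution is the shorter route to
the matrix bounds. The only error estimates quoted without proof are the
textbook ones for matrix multiplication, Gaussian elimination and summation.

Section~2 fixes the notation for the method, and Section~3 proves the bounds.
Section~4 compares a refinement with an experiment reported in \cite{MKY}, and
Section~5 concludes. The scalar lemma is proved in the Appendix.

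\section{The DE-based method}
Put $B(t)=t^2I+A^2$, $Y(t)=B(t)^{-1}A$ and $\phi(x)=\exp(\frac{\pi}{2}\sinh x)$.
Given a step size $h>0$ and integers $N^-<0<N^+$, let $M=N^+-N^-$ and
\[
Q[f]=\frac{2}{\pi}h\sum_{k=N^-}^{N^+}f(t_k)\,\phi'(kh),\qquad t_k=\phi(kh).
\]
The method approximates $\sign(A)$ by $Q[Y]$. The weights are positive, so $Q$
preserves inequalities between scalar functions.

Let $d_j(t)=|t^2+\lambda_j^2|$, which is positive for real $t$. We compare $Q$
with an integral only for the $3n$ functions $f=1/d_j$, $1/d_j^2$ and
$t^2/d_j^2$. There is a number $\delta=\delta(\Lambda,h)\ge0$, independent of
$N^\pm$, such that all of them satisfy
\begin{equation}
Q[f]\le(1+\delta)\,\frac{2}{\pi}\int_0^\infty f(t)\,dt,
\qquad\text{and}\qquad \delta\to0\ \text{ as } h\to0.
\label{eq:riemann}
\end{equation}
This is just the convergence of Riemann sums. Each $f$ is continuous,
nonnegative and $O(1/(1+t^2))$, so $g(x)=f(\phi(x))\phi'(x)$ is continuous and
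$O(\cosh x/\cosh(\frac{\pi}{2}\sinh x))=O(e^{-|x|})$. Dominated convergence,
applied to $g(h\lfloor x/h\rfloor)$, gives
$h\sum_{k\in\mathbb{Z}}g(kh)\to\int_0^\infty f\,dt>0$. Truncating the sum can
only decrease it.

\section{Roundoff error analysis}
Hats denote computed quantities. Absolute values of matrices, and inequalities
between matrices, are entrywise.

\subsection{Rounding model and sources of error}\label{sec:sources}
We use the model of \cite{MKY}. The values of $\phi$ and $\phi'$,
multiplications by scalars and the addition of $t^2I$ are regarded as exact. All
other operations obey the standard floating-point model, with $3n{\bf u}<1$ and
$M{\bf u}<1$. At each sample point, the columns ${\bf y}_j$ of $Y$ are computed
from $B{\bf y}_j={\bf a}_j$, where ${\bf a}_j$ is the $j$th column of $A$, by
Gaussian elimination with partial pivoting. We assume that the elimination runs
to completion, and $\hat\rho_n$ denotes its largest growth factor over the
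sample points. We use three standard facts from \cite{Higham02}.
\begin{itemize}
\item[(a)] The computed coefficient matrix is $\tilde B=B+\Delta B'$, where
$|\Delta B'|\le\gamma_n|A||A|$ \cite[\S3.5]{Higham02}.
\item[(b)] The computed solution satisfies
$(\tilde B+\Delta B_j'')\hat{\bf y}_j={\bf a}_j$, where, up to a row permutation,
$|\Delta B_j''|\le\gamma_{3n}|\hat L||\hat U|$ \cite[Theorem 9.4]{Higham02}. The
entries of the computed factors $\hat L$ and $\hat U$ are bounded in modulus by
$1$ and by $\hat\rho_n\max_{i,k}|\tilde b_{ik}|$, respectively.
\item[(c)] The error in adding $M+1$ matrices $T_k$ one after another is at most
$\gamma_M\sum_k|T_k|$ entrywise \cite[\S4.2]{Higham02}.
\end{itemize}
As in \cite[\S3.2]{MKY}, we assume that $\Delta B_j=\Delta B'+\Delta B_j''$
satisfies
\begin{equation}
\|B^{-1}\|_2\|\Delta B_j\|_2\le\tfrac12
\qquad\text{for every $j$ and every sample point.}
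\label{eq:small}
\end{equation}
With $\tilde E_1(t)=\hat Y(t)-Y(t)$, the two errors to be bounded are
\[
E_1=Q\bigl[\,|\tilde E_1|\,\bigr],\qquad
E_2=\frac{2}{\pi}h\cdot fl\left(\sum_{k=N^-}^{N^+}Y(t_k)\phi'(kh)\right)-Q[Y],
\]
where $fl$ indicates that the additions are rounded.

\subsection{The error at one sample point}
Put $\alpha=\gamma_n\|A\|_F^2$ and $\beta=n^2\gamma_{3n}\hat\rho_n$. Taking
Frobenius norms in (a) and (b) gives $\|\Delta B'\|_2\le\alpha$ and
$\|\Delta B_j''\|_2\le\beta\|\tilde B\|_2$. Hence
\[
\|\Delta B_j\|_2\le\alpha+\tfrac32\beta\|B\|_2 .
\]
Indeed, if $\alpha\le\frac12\|B\|_2$, then $\|\tilde B\|_2\le\frac32\|B\|_2$;
otherwise \eqref{eq:small} gives $\|\Delta B_j\|_2\le\frac12\|B\|_2<\alpha$.

We have $\hat{\bf y}_j-{\bf y}_j=-(B+\Delta B_j)^{-1}\Delta B_j{\bf y}_j$, and
$\|(B+\Delta B_j)^{-1}\|_2\le2\|B^{-1}\|_2$ by \eqref{eq:small}. Summing squares
over the columns, we get
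\[
\|\tilde E_1\|_F\le(2\alpha+3\beta\|B\|_2)\,\|B^{-1}\|_2\,\|Y\|_F .
\]
Let $R=(t^2I+\Lambda^2)^{-1}$. Diagonalization gives
\[
\|A\|_F\le\kappa\ell,\qquad \|B\|_2\le\kappa(t^2+\ell^2),\qquad
\|B^{-1}\|_2\le\kappa\|R\|_F,\qquad \|Y\|_F\le\kappa\|R\Lambda\|_F .
\]
Therefore, at every sample point,
\begin{equation}
\|\tilde E_1(t)\|_F\le(p+qt^2)\,\|R\|_F\|R\Lambda\|_F,
\qquad q\equiv3\beta\kappa^3,\quad p\equiv(2\gamma_n\kappa^4+q)\ell^2 .
\label{eq:point}
\end{equation}

\subsection{Bound on $E_1$}
Since $r_j\le\ell$, we have $p+qr_j^2\le2c\ell^2$, with $c$ as in
\eqref{eq:old1}. Thus \eqref{eq:riemann} and Lemma~\ref{lem:scalar}(i) give
\begin{equation}
G_j\equiv Q\left[\frac{p+qt^2}{d_j^2}\right]\le(1+\delta)\frac{c\ell^2}{r_j^2\mu_j}.
\label{eq:G}
\end{equation}
In \eqref{eq:point}, $\|R\|_F\|R\Lambda\|_F\le\ell\|R\|_F^2=\ell\sum_jd_j^{-2}$.
Consequently,
\begin{equation}
\|E_1\|_F\le Q\bigl[\|\tilde E_1\|_F\bigr]\le\ell\sum_{j=1}^nG_j
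\le(1+\delta)\,c\,\ell^3\sum_{j=1}^n\frac{1}{r_j^2\mu_j}\equiv b_1 .
\label{eq:E1}
\end{equation}

\subsection{Bound on $E_2$}
We have $\|Y\|_F\le\kappa\|R\Lambda\|_F\le\kappa\sum_jr_j/d_j$. Thus (c),
\eqref{eq:riemann} and Lemma~\ref{lem:scalar}(ii) give
\begin{equation}
\|E_2\|_F\le\gamma_MQ\bigl[\|Y\|_F\bigr]
\le(1+\delta)\,\gamma_M\kappa\left(n+\frac{2}{\pi}\sum_{j=1}^n\log\frac{r_j}{\mu_j}\right)
\equiv b_2 .
\label{eq:E2}
\end{equation}

\subsection{The total error}
Let $E$ be the difference between the computed result and $Q[Y]$.

\begin{Thm}\label{thm:main}
Let $A=X\Lambda X^{-1}$ be real and diagonalizable, with no eigenvalue on the
imaginary axis. Assume the rounding model of Section~\ref{sec:sources} and
condition \eqref{eq:small}. Then
\[
\|E_1\|_F\le b_1,\qquad \|E_2\|_F\le b_2,\qquad \|E\|_F\le(1+\gamma_M)b_1+b_2,
\]
where $b_1$ and $b_2$ are given in \eqref{eq:E1} and \eqref{eq:E2}. The number
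$\delta$ in them depends only on $\Lambda$ and $h$, and tends to $0$ as $h\to0$.
\end{Thm}
\begin{proof}
The first two bounds were proved above. Applying (c) to the computed summands
gives $\|E\|_F\le Q[\|\tilde E_1\|_F]+\gamma_MQ[\|\hat Y\|_F]$, and
$\|\hat Y\|_F\le\|Y\|_F+\|\tilde E_1\|_F$. Now use \eqref{eq:E1} and
\eqref{eq:E2}.
\end{proof}

Identifying sums with integrals, as is done in \cite{MKY}, amounts to putting
$\delta=0$. Then $b_2$ is the right-hand side of \eqref{eq:old2}, and $b_1$ is
smaller than that of \eqref{eq:old1} by $4\sqrt2\,c/\pi$.

\section{Comparison with reported numerical results}
We have run no new experiments. For real eigenvalues, \eqref{eq:old1} is cubic
in the condition number $\kappa_2(\Lambda)$, whereas the exponent measured in
\cite[\S4]{MKY} is $1.957$. Changing one step of our proof gives a quadratic
bound, which is consistent with that measurement. This refinement is not needed
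for Theorem~\ref{thm:main}.

\begin{Cor}
Under the assumptions of Theorem~\ref{thm:main},
\[
\|E_1\|_F\le(1+\delta)\,c\,\ell^2
\left(\sum_{j=1}^n\frac{1}{r_j^2\mu_j}\right)^{1/2}
\left(\sum_{j=1}^n\frac{1}{\mu_j}\right)^{1/2}.
\]
If all eigenvalues are real, then
$\|E_1\|_F\le(1+\delta)\,c\,n^2\kappa_2(\Lambda)^2$.
\end{Cor}
\begin{proof}
By \eqref{eq:point} and the Cauchy--Schwarz inequality for the positive
functional $f\mapsto Q[(p+qt^2)f]$, we have
$\|E_1\|_F\le(\sum_jG_j)^{1/2}(\sum_jr_j^2G_j)^{1/2}$. Insert \eqref{eq:G}. For
real eigenvalues, use $\mu_j=r_j\ge\min_ir_i$ and $\ell^2\le n\max_ir_i^2$.
\end{proof}

\section{Conclusion}
Both roundoff error bounds of \cite{MKY} follow from the usual perturbation
estimate at each sample point and one change of variable. The scope is that of
\cite{MKY}: $A$ is diagonalizable, the backward errors satisfy
\eqref{eq:small}, and the operations listed in Section~\ref{sec:sources} are
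treated as exact. We have not estimated how fast $\delta$ tends to zero.

\section*{Appendix A}

\begin{Lem}\label{lem:scalar}
Let $\lambda\in\mathbb{C}$, $r=|\lambda|$, $\mu=|{\rm Re}(\lambda)|>0$ and
$p,q\in\mathbb{R}$. Then
\[
{\rm(i)}\ \ \frac{2}{\pi}\int_0^\infty\frac{p+qt^2}{|t^2+\lambda^2|^2}\,dt
=\frac{p+qr^2}{2r^2\mu},
\qquad\quad
{\rm(ii)}\ \ \frac{2}{\pi}\int_0^\infty\frac{r\,dt}{|t^2+\lambda^2|}
\le1+\frac{2}{\pi}\log\frac{r}{\mu}.
\]
\end{Lem}
\begin{proof}
Put $t=re^s$ and $v=r\sinh s$. Then $dt=t\,ds$,
$dv=r\cosh s\,ds=\sqrt{v^2+r^2}\,ds$ and
\[
|t^2+\lambda^2|^2=(t^2-r^2)^2+4\mu^2t^2=4t^2(v^2+\mu^2).
\]
Since $v^2$ is even in $s$, we may replace $e^{\pm s}$ by $\cosh s$ in the second
integral below. This proves (i):
\[
\int_0^\infty\frac{p+qt^2}{|t^2+\lambda^2|^2}\,dt
=\int_{-\infty}^\infty\frac{pe^{-s}+qr^2e^{s}}{4r(v^2+\mu^2)}\,ds
=\frac{p+qr^2}{4r^2}\int_{-\infty}^\infty\frac{dv}{v^2+\mu^2}
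=\frac{\pi(p+qr^2)}{4r^2\mu}.
\]
The same substitution turns the integral in (ii) into
$\int_0^\infty r\,dv/\sqrt{(v^2+r^2)(v^2+\mu^2)}$, which equals $\pi/2$ when
$\mu=r$. Subtracting this case, we obtain
\begin{align*}
\int_0^\infty\frac{r\,dt}{|t^2+\lambda^2|}-\frac{\pi}{2}
&=\int_0^\infty\frac{r}{\sqrt{v^2+r^2}}
\left(\frac{1}{\sqrt{v^2+\mu^2}}-\frac{1}{\sqrt{v^2+r^2}}\right)dv\\
&\le\left[\arsinh\frac{v}{\mu}-\arsinh\frac{v}{r}\right]_0^\infty
=\log\frac{r}{\mu},
\end{align*}
because the first factor is at most $1$ and the second is nonnegative.
\end{proof}

Neither formula is new, and the proof above uses none of the following sources.
Part (i) is a classical quartic integral; see \cite[Theorem 4.1]{Amdeberhan10}.
Part (ii) is equivalent to $K(k)+\log\sqrt{1-k^2}\le\pi/2$, for which see
\cite{Andras10,AVV}. The integral in $v$ is Gauss's integral for the
arithmetic-geometric mean, which Newman \cite{Newman85} also treated without the
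theory of elliptic functions. Subtracting an elementary integrand is a standard
way to isolate its logarithmic singularity.

\end{document}
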